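# FINITE-TIME STABILIZATION BY MEANS OF LIPSCHITZ, TIME-INVARIANT DISCRETE-DELAY OUTPUT FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract**
For exactly known plants, convergence in finite time is obtained by output feedback that is globally Lipschitz and time-invariant and uses finitely many constant delays. Globally Lipschitz triangular systems are brought to rest within any prescribed time, by a static law if their order is even and with one added integrator if it is odd. With a finite-dimensional compensator, the same is done for every controllable and observable linear system. Global finite-time convergence is also obtained, again with a compensator, for input-to-state stable $C^1$ systems whose linearization is Hurwitz, controllable and observable.

## 1. Introduction

A solution of a Lipschitz ordinary differential equation cannot arrive at an equilibrium in finite time. Feedback design has found three ways around this fact:

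- non-Lipschitz feedback, whose gain is infinite at the origin [1,2,11];
- time-varying feedback whose gain becomes infinite at the terminal time [13];
- delayed feedback with bounded, periodic gains [6,7,17], based on a mechanism that goes back to [14].

The third way avoids infinite gains but needs a clock. Its most recent form is due to Zhang and Fridman [15,16], who stabilize every controllable and observable linear system in prescribed time by static delayed output feedback with periodic gains.

Without a clock, delays are known to give state estimates that are exact after a finite time [5], and to annihilate part of the state of a linear system [12]. Karafyllis [8] showed that time-invariant static feedback of delayed outputs stabilizes nonlinear triangular systems, with exponential convergence. He asked what advantages such feedback has over dynamic output feedback. Finite-time stability of autonomous delay equations is discussed in [4]. To our knowledge, no earlier Lipschitz, time-invariant controller brings the whole closed-loop state to zero in finite time from all initial data.

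This work constructs such controllers. For a scalar signal $y$, a step $h>0$ and an integer $N$, write $\mathbf y(t)=(y(t),y(t-h),\dots,y(t-Nh))$. Consider first

$$\dot x_i=x_{i+1}+g_i(x_1,\dots,x_i)+v_i\quad(i<n),\qquad \dot x_n=u+g_n(x)+v_n,\qquad y=x_1+e. \tag{1.1}$$

The $g_i$ are known, globally Lipschitz and zero at zero, $v$ is a disturbance and $e$ is the measurement error. This is the structure treated in [8], without zero dynamics and parametric uncertainty. For even $n$ and any $T>0$ we find a globally Lipschitz $k$ such that

$$u(t)=k(\mathbf y(t)) \tag{1.2}$$

gives the following estimate for the closed-loop state $X$:

$$|X(t)|\le Q\Big(\mathbf 1_{\{t<T\}}\|X_0\|+\int_{t_-}^t|v|+\int_{t_--Nh}^t|e|\Big),\qquad t_-=\max\{0,t-T\},\quad t\ge0. \tag{1.3}$$

Here $Q$ is a constant, $X_0$ is any continuous initial function, and $v,e$ are any measurable, locally bounded inputs. The initial condition is therefore forgotten completely at time $T$. For other plants we use controllers of the form

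$$\dot\zeta(t)=k_1(y(t),\zeta(t),\boldsymbol\zeta_1(t)),\qquad u(t)=k_2(y(t),\zeta(t),\boldsymbol\zeta_1(t)),\qquad \zeta\in\mathbb R^n, \tag{1.4}$$

where $k_1,k_2$ are globally Lipschitz and zero at zero. Only the scalar $\zeta_1$ is delayed.

The contributions are the following.

- Estimate (1.3) is obtained for (1.1), with one added integrator if $n$ is odd (Theorem 2.4).
- Estimate (1.3) is obtained with (1.4) for all controllable and observable linear systems (Theorem 2.6).
- An input-to-state stable $C^1$ system with a Hurwitz, controllable and observable linearization is made globally finite-time stable by (1.4), with arbitrarily small inputs (Theorem 2.7).
- A Lipschitz closed loop of this kind needs delays, cannot be differentiable at the origin, and loses its uniform settling time under arbitrarily small time-varying model errors (Proposition 2.8).

No finite-dimensional Lipschitz controller without delays achieves (1.3), so this is an advantage of the kind asked about in [8].

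Several ingredients are borrowed: alternating waiting and acting [6], exact reconstruction from delayed data [5], triggering a control at a Poincaré section [10], and the scaling used in [8]. The new part is a continuous trigger that reads finitely many samples and recovers in bounded time from every initial function.

Section 2 contains the results, Section 3 two examples and Section 4 the conclusions. The main construction is in the Appendix.

**Notations**

∗ $|x|$ is the Euclidean norm, $x'$ the transpose, and $e_i$ the $i$-th basis vector. Initial functions are continuous on $[-Nh,0]$, and $\|\cdot\|$ is their maximum norm.

∗ $\operatorname{sat}_R$ is the projection onto the closed ball of radius $R$ about $0$. It is jointly Lipschitz in $R$ and its argument. We put $[a]=\min\{1,\max\{0,a\}\}$.

∗ A map $k$ is *homogeneous* if $k(\lambda Y)=\lambda k(Y)$ for all $\lambda\ge0$.

∗ $C$ denotes constants that may change from line to line.

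## 2. Main Results

A controller that reads finitely many samples can be misled by large oscillations between them. The first lemma excludes this when the input has one sign. It is a perturbed form of a classical property of convex functions of higher order [9].

**Lemma 2.1** *For every integer $r\ge1$ and every $K\ge0$ there are $C,h_0>0$ with the following property. Let $0<h\le h_0$ and $Z\ge0$. Suppose that absolutely continuous functions $x_1,\dots,x_r$ satisfy, a.e. on $[t,t+rh]$,*

$$|\dot x_i-x_{i+1}|\le K\sum_{j\le i}|x_j|\quad(i<r),\qquad |\dot x_r-p|\le K\Big(\sum_{j\le r}|x_j|+Z\Big),$$

*where $p$ is integrable and does not change sign. Then*

$$\max_{[t,t+rh]}|x_1|\le C\Big(\max_{0\le j\le r}|x_1(t+jh)|+hZ\Big). \tag{2.1}$$

**Proof:** Let $h\le1$ and $w_i(\theta)=h^{i-1}x_i(t+h(\theta+r/2))$ for $|\theta|\le r/2$. The hypotheses can be written as

$$\frac{dw}{d\theta}=(J+hM(\theta))w+e_r(\tilde p+\omega).$$

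Here $J$ is the upper shift matrix, $M$ is measurable and lower triangular with entries bounded by $K$, $\tilde p=h^rp$ and $|\omega|\le KhZ$.

In the Peano–Baker series of the transition matrix, a term contributes to the entry $(1,j)$ only if it contains at least $j-1$ factors $J$. Hence this entry is $\frac{(\theta-s)^{j-1}}{(j-1)!}(1+O(h))$. Put $I=\int(r/2-|s|)^{r-1}|\tilde p(s)|\,ds$. Variation of constants from $\theta=0$ gives $w_1=P_0+P_1+R$, where

$$P_0(\theta)=\sum_{j=1}^r w_j(0)\frac{\theta^{j-1}}{(j-1)!},\qquad P_1(\theta)=\int_0^\theta\frac{(\theta-s)^{r-1}}{(r-1)!}\tilde p(s)\,ds,$$

$$|P_1|\le I,\qquad \max|R|\le Ch(|w(0)|+I+Z).$$

Let $m$ be the maximum on the right of (2.1). Take the $r$-th difference at the nodes $j-r/2$, $0\le j\le r$. It annihilates $P_0$. On $P_1$ it equals $\int B_r\tilde p$, where $B_r$ is the centred B-spline of order $r$. This spline is positive on $(-r/2,r/2)$ and equals $(r/2-|s|)^{r-1}/(r-1)!$ near the ends. Since $\tilde p$ has one sign, we get $I\le C(m+\max|R|)$.

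The values of $P_0$ at the nodes then give $|w(0)|\le C(m+\max|R|)$. For small $h$ it follows that $I+|w(0)|\le C(m+hZ)$, which implies (2.1). ◁

The three theorems below are derived from one result for the system

$$\dot x=Ax+Bu+g(x,u)+(-1)^re_r\,p,\qquad y=x_1,\qquad x\in\mathbb R^\nu, \tag{2.2}$$

where $1\le r\le\nu$, $u$ is a vector input and $p$ is a scalar input. Put $z=(x_{r+1},\dots,x_\nu)$. Call a map of $(x,u)$ into $\mathbb R^\nu$ *$r$-triangular* if its $i$-th component depends only on $(x_1,\dots,x_i,u)$ for $i<r$, and only on $(x_1,z,u)$ for $i>r$. Every map is $1$-triangular.

**Proposition 2.2** *Suppose the following.*

**(H1)** *The pair $(e_1',A)$ is observable and $A$ has no real eigenvalue.*

**(H2)** *Any two points of the half-space $\{x_1>0\}$ can be joined, in any positive time, by a solution of $\dot x=Ax+Bu$ that stays in this half-space.*

**(H3)** *The map $Ax-(x_2,\dots,x_r,0,\dots,0)'$ is $r$-triangular.*

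*Let $\alpha_j\pm i\omega_j$, with $\omega_j>0$, be the eigenvalues of $A$ counted with multiplicity, and let $T_0>\sum_j\pi/\omega_j$. There is $\ell_0>0$ such that the following holds for every $r$-triangular $g$ with $g(0,0)=0$ and Lipschitz constant at most $\ell_0$.*

*(a) There is a globally Lipschitz law $(u,p)=k(\mathbf y(t))$, with $k(0)=0$ and $Nh\le T_0$, under which every solution of (2.2) vanishes for $t\ge2T_0$. If $g=0$, then $k$ is homogeneous.*

*(b) If $A$ is Hurwitz, there are globally Lipschitz laws of the same form, with $k(0)=0$ and $\sup|k|$ arbitrarily small, under which every solution vanishes from some finite time on. Solutions with sufficiently small initial functions vanish for $t\ge2T_0$.*

The proof is in the Appendix.

**Remark 2.3:** By (H1), the direction $x/|x|$ of the free motion never rests, so it can serve as a clock. When it crosses a section, the controller applies a small pulse, measures its effect, and then multiplies the state by a factor $1-w\in[0,1]$ determined by that effect. The pulse stores the number $w$ in the plant, so that $w$ stays constant while the samples change. Continuity of the law makes values $w<1$ unavoidable. Such actions hardly disturb the direction, and so an action with $w=1$ follows within a bounded time. The law satisfies $|u|\le L|y(t)|$ and $p\ge0$, which makes Lemma 2.1 applicable.

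**Theorem 2.4** *Consider (1.1) and let $T>0$. There are $h,N$ with $Nh\le T$, a constant $Q$ and a globally Lipschitz $k$ with $k(0)=0$ such that (1.3) holds*

- *for $u(t)=k(\mathbf y(t))$ and $X=x$, if $n$ is even;*
- *for $\dot u(t)=k(\mathbf y(t))$ and $X=(x,u)$, if $n$ is odd.*

**Proof:** For odd $n$, put $x_{n+1}=u$ and $g_{n+1}=0$. We may thus assume that $n$ is even.

Take $r=\nu=n$, $Ax=(x_2,\dots,x_n,-x_1)'$ and $B=e_n$. The characteristic polynomial is $s^n+1$, and (H1) and (H3) hold. For (H2), choose a positive smooth function $x_1(\cdot)$ with the required derivatives of order less than $n$ at both ends, and put $u=x_1^{(n)}+x_1$. Fix $T_0$ and $\ell_0$ as in Proposition 2.2.

Let $v=0$, $e=0$ and $R\ge1$. The variables $R^{1-i}x_i(t/R)$ satisfy a system of the form (1.1), with input $R^{-n}u(t/R)$ and nonlinearities

$$R^{-i}g_i(x_1,Rx_2,\dots,R^{i-1}x_i).$$

Their Lipschitz constants are $O(1/R)$. Take $R\ge2T_0/T$ so large that Proposition 2.2(a) applies. Let the scaled input be $-y$ plus the two inputs supplied by the proposition. In the original variables this is a globally Lipschitz law (1.2), under which all solutions vanish for $t\ge T$.

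In the presence of $v$ and $e$, the globally Lipschitz closed-loop equation receives an additive term bounded by $|v(t)|+C\sum_{j=0}^N|e(t-jh)|$. For $t<T$, Gronwall's inequality gives (1.3). For $t\ge T$, compare $X$ with the unperturbed solution that has the same history at time $t-T$. That solution is zero at time $t$, and Gronwall's inequality again gives (1.3). ◁

**Remark 2.5:** Estimate (1.3) implies the fading memory estimate of [8] for every decay rate, with one and the same controller. If a model error satisfies $|v|\le\varepsilon|X|$ with $\varepsilon QT<1$, and $e=0$, then $|X(t)|\le\varepsilon QT\max_{[t-T,t]}|X|$ for $t\ge T$. The loop is then exponentially stable, with a rate that tends to infinity as $\varepsilon\to0$.

We next allow zero dynamics and several inputs and outputs. Consider

$$\dot x=f(x,u),\qquad y=\psi(x),\qquad x\in\mathbb R^n, \tag{2.3}$$

where $f$ and $\psi$ are $C^1$ and zero at zero. Let $\dot x=Fx+Gu$, $y=Hx$ be the linearization.

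**Theorem 2.6** *Let $(F,G,H)$ be controllable and observable, and let $T>0$.*

*(a) For the plant $\dot x=Fx+Gu+v$, $y=Hx+e$ there is a homogeneous controller (1.4) such that (1.3) holds with $X=(\zeta,x)$.*

*(b) For the plant (2.3) there is a controller (1.4) such that the origin is stable and all solutions with sufficiently small initial functions vanish for $t\ge T$.*

**Proof:** For a controllable and observable triple, $F+GKH$ has distinct eigenvalues for almost every $K$ [3]. Fix such a $K$. By the Hautus test there are vectors $b_0,c_0$ such that $(F+GKH,Gb_0,c_0'H)$ is controllable and observable. Write its transfer function as $a_1/a_0$, where $a_0$ is monic of degree $n$ and coprime to $a_1$.

Let $d_0$ be monic of degree $n$ and let $\deg d_1<n$. Let $(F_c,G_c,e_1')$ be the realization of $d_1/d_0$ in observer canonical form, and put

$$\dot\zeta=F_c\zeta+G_cc_0'y+u_1-e_1p,\qquad u=Ky+b_0(u_0-\zeta_1). \tag{2.4}$$

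The linear plant together with (2.4) has the form (2.2), with $r=1$, $g=0$, state $(\zeta,x)$ and inputs $(u_0,u_1)\in\mathbb R^{1+n}$ and $p$. Its characteristic polynomial is $\Pi=a_0d_0+a_1d_1$.

We claim that (H1)–(H3) hold whenever $\Pi$ has no real root and no root in common with $a_0$.

- For (H1), consider an eigenvector with $\zeta_1=0$. Its $x$-part vanishes, since the eigenvalue is not a root of $a_0$. Its $\zeta$-part then vanishes by observability of $(e_1',F_c)$. So no such eigenvector exists.
- For (H2), move $\zeta$ along a segment by means of $u_1$, and steer $x$ by means of $u_0$.
- (H3) is void for $r=1$.

By coprimeness we can choose $d_0,d_1$ so that $\Pi=(s^2+\omega^2)^n$, where $\omega>2n\pi/T$ and $a_0(i\omega)\ne0$. Proposition 2.2(a) applies with $T_0=T/2$, and (1.3) follows as in Theorem 2.4. This proves (a).

The plant (2.3) together with (2.4) has the form (2.2) with a $C^1$ remainder whose value and derivative vanish at zero. Compose the remainder with $\operatorname{sat}_\rho$. For small $\rho$ the result has Lipschitz constant at most $\ell_0$, so Proposition 2.2(a) applies to the modified system. Its solutions satisfy $|X(t)|\le C\|X_0\|$ by Gronwall's inequality. Hence small solutions, and their inputs, remain where the two systems agree. This proves (b). ◁

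**Theorem 2.7** *Consider (2.3), with $(F,G,H)$ controllable and observable and $F$ Hurwitz. Suppose that there are $\bar u_0>0$ and a class $K$ function $\vartheta$ such that, whenever $\sup|u|\le\bar u_0$, all solutions exist for $t\ge0$ and satisfy*

$$\limsup_{t\to\infty}|x(t)|\le\vartheta(\sup|u|). \tag{2.5}$$

*Then for every $\bar u>0$ there is a controller (1.4) with $|k_2|\le\bar u$ such that the origin is stable and every solution $(\zeta,x)$ vanishes from some finite time on.*

Every input-to-state stable system satisfies (2.5). System (2.3) may itself be a plant in closed loop with a previously designed stabilizer.

**Proof:** We may decrease $\bar u$. By (2.5) and a local quadratic Lyapunov function, there is then $\gamma$ such that

$$\limsup(|x|+|y|)\le\gamma\limsup|u|\quad\text{whenever }\sup|u|\le\bar u.$$

In the preceding proof, take $K$ so small that $|K|\gamma\le1/4$ and $a_0$ is Hurwitz. Take $d_0=a_0$ and $d_1=\mu a_1$ with $\mu>0$. Then $\Pi=a_0^2+\mu a_1^2$ has no real root and no root in common with $a_0$, and it is Hurwitz for small $\mu$. Apply $\operatorname{sat}_{\bar u}$ to the input $u$ in (2.4).

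Suppose that $|(u_0,u_1,p)|\le\varepsilon$. All solutions exist for $t\ge0$. The matrix $F_c$ is Hurwitz and independent of $\mu$, and $G_c$ is proportional to $\mu$. Therefore

$$\limsup|\zeta|\le C(\mu\limsup|u|+\varepsilon),\qquad \limsup|u|\le(\tfrac14+C\mu)\limsup|u|+C\varepsilon.$$

Fixing $\mu$ small, we obtain $\limsup|(\zeta,x)|\le C\varepsilon$.

Modify the remainder outside a ball of radius $\rho$ as before. Take the law of Proposition 2.2(b), with a bound $\varepsilon$ so small that every solution and its inputs eventually remain in that ball. From then on the solution solves the modified system, so it vanishes after a finite time. Stability follows as in Theorem 2.6(b). ◁

The last result shows what cannot be improved.

**Proposition 2.8** *Let $\mathcal F$ be globally Lipschitz with $\mathcal F(0)=0$. Suppose that all solutions of*

$$\dot X(t)=\mathcal F(X(t),X(t-h),\dots,X(t-Nh)),\qquad X\in\mathbb R^\nu, \tag{2.6}$$

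*with small initial functions vanish for $t\ge T$. Then:*

*(a) $\mathcal F$ depends on a delayed argument.*

*(b) $\mathcal F$ is not differentiable at $0$.*

*(c) Let $\varepsilon>0$ and $b\ne0$, and add $d(t)|X(t)|b$ to the right side of (2.6). For any initial function with $X(0)\ne0$, no settling time is common to all $d$ with $|d|\le\varepsilon$.*

**Proof:** Part (a) is backward uniqueness for ordinary differential equations.

For (b), suppose that $\mathcal F$ is differentiable at $0$. Then $\rho^{-1}\mathcal F(\rho\,\cdot)$ converges locally uniformly to the derivative as $\rho\to0$. Hence all solutions of the linearized equation vanish for $t\ge T$, and its characteristic function $\det(sI-\sum_jA_je^{-sjh})$ has no zeros. By Hadamard's theorem this function equals $e^{\alpha s+\beta}$. This is impossible, since it is asymptotic to $s^\nu$ as $s\to+\infty$.

For (c), suppose that a piecewise constant $d$ gives the finite settling time $t_0>0$. Choose $t_1\ge0$ in $(t_0-h/2,t_0)$ with $X(t_1)\ne0$, and change the value of $d$ just after $t_1$. The new solution differs from the old one at some $t_2\in(t_1,t_0)$. Return to the old $d$ at time $t_2$. On $[t_2,t_1+h]$ both solutions satisfy the same Lipschitz ordinary differential equation, so they still differ at $t_1+h$. The old solution is zero there. The settling time has thus increased by at least $h/2$, and the step can be repeated. ◁

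## 3. Illustrating Examples

**Example 3.1:** Theorem 2.4 gives a static law for the inverted pendulum $\ddot y=\sin y+u$. The ingredients are easiest to see after the substitution $u=-\sin y-y+\tilde u$, which gives $\ddot y+y=\tilde u$. The section can be taken to be the half-line $\{y>0,\ \dot y=0\}$, so the controller acts shortly after a positive maximum of $y$.

Let $Y>0$ be the free output on a short interval $[0,\delta]$. Take a smooth $\varphi$ that is positive on $[0,\delta)$, equals $1$ near $0$ and equals $(\delta-s)^3$ near $\delta$. The input

$$\tilde u=w(\ddot\varphi Y+2\dot\varphi\dot Y)$$

produces $y=(1-w+w\varphi)Y$, and so multiplies the free final state by $1-w$. Near $s=\delta$ it equals $6w(\delta-s)(Y-(\delta-s)\dot Y)\ge0$. Thus $\tilde u\ge-L|y|$ for some $L$. The final approach to zero is made by a nonnegative input computed from delayed samples, and no infinite gain is needed.

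**Example 3.2:** Consider the stable, minimum phase plant

$$\dot x_1=x_2,\qquad \dot x_2=-3x_1-4x_2+u,\qquad y=2x_1+x_2.$$

Under a continuous homogeneous static law (1.2), the function $x=(1,\sigma)'e^{\sigma t}$ is a solution if

$$(\sigma+1)(\sigma+3)=k\big((\sigma+2)(1,e^{-\sigma h},\dots,e^{-\sigma Nh})\big).$$

The left side is smaller at $\sigma=-2$ and larger for large $\sigma$. So such a solution exists, and no law of this kind gives finite-time convergence. The compensator in Theorem 2.6(a) therefore cannot always be omitted within the class of homogeneous laws. For this plant the theorem supplies one with two states.

## 4. Concluding Remarks

For the plants considered, exact convergence in finite time requires neither infinite gain nor a clock. Finitely many constant delays and a globally Lipschitz nonlinearity suffice. In Theorems 2.4 and 2.6(a) the closed loop also has finite memory and linear gains with respect to disturbances and measurement errors.

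These are existence results. We have not estimated the number of delays, the Lipschitz constants or $Q$, and the construction may make them large. We also do not know whether the added integrator in Theorem 2.4 is necessary for odd $n$.

# Appendix

**Proof of Proposition 2.2:** Put $b=(-1)^re_r$. Let $\ell\le\ell_0$ be the Lipschitz constant of $g$, and let $\Phi_t$ be the flow of $\dot x=Ax+g(x,0)$. A solution is *free* on an interval if $u=0$ and $p=0$ there.

The law will contain a parameter $\varrho$, which is infinite in case (a) and finite in case (b). The other constants are fixed in this order: $S,\kappa,\varepsilon,\tau$; then $\delta$; then $\ell_0,L$; then $\eta$; and finally $h$. Constants $C$ do not depend on $\eta,h,\varrho$ or the solution. In this Appendix a bar marks a second value of a variable.

**Step 1: Sections.** The entire function $\prod_j(1+e^{(s-\alpha_j)\pi/\omega_j})$ is divisible by the characteristic polynomial of $A$. Hence every $y(t)=(e^{At}x)_1$ satisfies an identity $\sum_ic_iy(t+t_i)=0$, with $c_i>0$ and $0\le t_i\le\sum_j\pi/\omega_j$. If $y$ does not change sign on $(0,T_0)$, it therefore vanishes on an interval, and $x=0$ by observability.

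For $x_1>0$ define the following functions, which depend only on $x/|x|$:

$$\sigma(x)=\frac{(Ax)_1}{x_1},\qquad q(x)=\min\Big\{\frac{x_1}{|x|},\ |\nabla\sigma(x)Ax|\Big\}.$$

An *$\varepsilon$-curve* is an absolutely continuous curve $X$ in $\mathbb R^\nu\setminus\{0\}$ with $|\dot X-AX|\le\varepsilon|X|$ a.e. We claim that there are a finite set $S$ and numbers $\kappa,\varepsilon\in(0,1)$ and $\tau\in(0,T_0)$ such that the cone

$$\Sigma=\{x:\ x_1>0,\ \sigma(x)\in S,\ q(x)\ge\kappa\}$$

has the following properties.

**(P1)** Every $\varepsilon$-curve on $[0,T_0]$ has a time $t_*\in[\tau,T_0]$ with $X(t_*)\in\Sigma$ and $q(X(t_*))\ge3\kappa$.

**(P2)** If an $\varepsilon$-curve has $X(t_*)\in\Sigma$, then for $|t-t_*|\le\tau$ the function $\sigma(X(t))$ is strictly monotone, and

$$|X(t)-X(t_*)|\le\tfrac\kappa8|X(t_*)|,\qquad \operatorname{dist}(\sigma(X(t)),S)\ge\tfrac\kappa2|t-t_*|.$$

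To see this, let $\theta$ be a unit vector. The analytic function $y(t)=(e^{At}\theta)_1$ changes sign in $(0,T_0)$, so $\dot y/y$ is not constant on any interval where $y>0$. Hence $y>0$ and $q(e^{At}\theta)>0$ on some compact interval $I_\theta\subset(0,T_0)$ of positive length. Let $\sigma_\theta$ be the value of $\dot y/y$ at its midpoint.

By Gronwall's inequality and the intermediate value theorem, for small $\varepsilon$ every $\varepsilon$-curve starting near $\theta$ meets $\{\sigma=\sigma_\theta\}$ during $I_\theta$, with $q$ bounded away from zero. A finite cover of the unit sphere gives $S$, $\kappa$ and (P1).

On the cone $\Gamma=\{x\ne0:\ x_1\ge\kappa|x|/2\}$ we have $\frac d{dt}\sigma(X)=\nabla\sigma(X)AX+O(\varepsilon)$, uniformly. So (P2) holds after decreasing $\varepsilon$ and $\tau$. If $A$ is Hurwitz, we also take $\varepsilon$ so small that all $\varepsilon$-curves on a half-line tend to zero. We require $\ell_0\le\varepsilon/2$, so that nonzero free solutions are $\varepsilon$-curves.

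For $\xi,\bar\xi\in\Sigma$ and $|s|,|\bar s|\le\tau/2$ we have

$$|\xi|\,|s-\bar s|+|\xi-\bar\xi|\le C\,|\Phi_s\xi-\Phi_{\bar s}\bar\xi|. \tag{A1}$$

Indeed, $D=|\Phi_{s-\bar s}\xi-\bar\xi|$ is bounded by the right side. Since $\sigma$ is Lipschitz on the unit vectors of $\Gamma$, (P2) gives $|s-\bar s|\le CD/|\xi|$. Then $|\xi-\bar\xi|\le D+C|\xi||s-\bar s|\le CD$.

**Step 2: Reconstruction and steering.** Fix a positive $\delta\le\min\{\tau/70,\ \kappa/4,\ 1/(9(|A|+1))\}$ so small that:

- the linear map $x\mapsto\big((e^{-Aj\delta/\nu}x)_1\big)_{j=0}^{\nu-1}$ is invertible;
- $(e^{-As}b)_1<0$ for $0<s\le\delta$;
- $(e^{As}x)_1\ge\kappa|x|/4$ for $x\in\Gamma$ and $0\le s\le\delta$.

The first condition holds for small $\delta$ by observability. The second holds because (H3) gives $(e^{-As}b)_1=-s^{r-1}/(r-1)!+O(s^r)$.

The map $\mathcal O(x)=\big((\Phi_{-j\delta/\nu}x)_1\big)_{j=0}^{\nu-1}$ differs from the linear one by a map with Lipschitz constant $C\ell$. For small $\ell_0$ it is therefore a bijection of $\mathbb R^\nu$ with Lipschitz inverse. Put

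$$O(t)=\mathcal O^{-1}\Big(\big(y(t-j\delta/\nu)\big)_{j=0}^{\nu-1}\Big).$$

Then $O(t)=x(t)$ whenever the solution is free on $[t-\delta,t]$.

Next we construct a constant $L$ and a map $W=(U,P)$ on $[0,\delta]\times\Gamma\times[0,1]$, with $P\ge0$, having two properties.

**(P3)** $W(s,x,w)=0$ if $s\in\{0,\delta\}$ or $w=0$. Moreover $|W|\le C|x|$ and

$$|W(s,x,w)-W(\bar s,\bar x,\bar w)|\le C\big(|x-\bar x|+|x||s-\bar s|+|x||w-\bar w|\big).$$

**(P4)** The solution $X$ of (2.2) with $X(0)=x$ and $(u,p)=W(\cdot,x,w)$ satisfies

$$X(\delta)=(1-w)\Phi_\delta x,\qquad |U(s,x,w)|\le L|X_1(s)|\quad(0\le s\le\delta).$$

Take a smooth $\phi\ge0$, not identically zero, with support in $(\delta/2,\delta)$. The point

$$x^\dagger=-\int_{\delta/2}^\delta e^{-A(s-\delta/2)}b\,\phi(s)\,ds$$

has a positive first coordinate. When $g=0$, the input $p=\phi$ takes it to zero during $[\delta/2,\delta]$.

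By (H2) the pair $(A,B)$ is controllable. So there is a smooth matrix function $V$, with support in $(0,\delta/2)$, such that $\int_0^{\delta/2}e^{A(\delta/2-s)}BV(s)\,ds=I$.

For a unit vector $\theta_0\in\Gamma$, (H2) gives a control that takes $\theta_0$ to $x^\dagger$ in time $\delta/2$ within $\{x_1>0\}$. Approximate it in $L^1$ by a smooth control with support in $(0,\delta/2)$, and correct the endpoint by means of $V$. The same correction works for all initial points $\theta$ near $\theta_0$, and it is affine in $\theta$.

For each $\theta$, the controls with these properties form a convex set. A smooth partition of unity therefore gives a Lipschitz function $U_0(s,\theta)$, vanishing outside $0<s<\delta/2$, that takes each unit vector $\theta\in\Gamma$ to $x^\dagger$. By compactness the first coordinate stays at least $2\beta$ on $[0,\delta/2]$, for some $\beta\in(0,\kappa/8]$. Put

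$$U=w|x|U_0(s,x/|x|)+V(s)\alpha,\qquad P=w|x|\phi(s),$$

with $\alpha\in\mathbb R^\nu$ to be chosen.

For $g=0$ and $\alpha=0$, the solution is a convex combination of $e^{As}x$ and a solution ending at zero. It ends at $(1-w)e^{A\delta}x$, and its first coordinate is at least $2\beta|x|$ on $[0,\delta/2]$.

For general $g$, the endpoint condition in (P4) reads

$$\alpha=e^{-A\delta/2}\Big((1-w)(\Phi_\delta x-e^{A\delta}x)-\int_0^\delta e^{A(\delta-s)}g(X(s),U(s))\,ds\Big).$$

By Gronwall's inequality the right side is bounded by $C\ell(|x|+|\alpha|)$. Its increments are bounded by $C\ell(|\alpha-\bar\alpha|+|x-\bar x|+|x||w-\bar w|)$. For small $\ell_0$ there is thus a unique solution $\alpha(x,w)$, and it satisfies $|\alpha|\le C\ell|x|$ and the Lipschitz bound required in (P3). By uniqueness $\alpha(x,0)=0$.

After decreasing $\ell_0$ once more, we have $X_1\ge\beta|x|$ on $[0,\delta/2]$, which contains the support of $U$. This gives $L$ and proves (P3) and (P4).

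**Step 3: The feedback law.** Let $0<\eta\le1$, let $h=\delta/(\nu M)$ with $M$ a positive integer, and put $N=36\delta/h$ and $\lambda=\varepsilon/4$. Define

$$\hat x(t)=\Phi_{5\delta}O(t-5\delta),$$

and, when $\hat x(t)\ne0$,

$$E_a(t)=\max_{5\delta\le jh\le a\delta}\frac{|y(t-jh)-(\Phi_{-jh}\hat x(t))_1|}{|\hat x(t)|},\qquad a\in\{30,36\}.$$

These quantities are functions of $\mathbf y(t)$. Call $t$, or $\mathbf y(t)$, *active* if

$$\hat x(t)=\Phi_s\xi\ \text{ for some }\xi\in\Sigma,\ s\in[0,4\delta],\qquad\text{and}\qquad E_{30}(t)\le4\eta.$$

By (A1), $s$ and $\xi$ are then unique. At active times put

$$q_\varrho=\min\Big\{\frac{q(\xi)}\kappa,\frac{3\varrho}{|\xi|}\Big\},\qquad \gamma_1=[q_\varrho-2]\,[1-E_{36}/\eta],\qquad \gamma_2=[q_\varrho-1]\,[4-E_{30}/\eta].$$

The inputs are zero except in the following two cases.

*Pulse.* If $t$ is active and $0\le s\le\delta$, then

$$u=0,\qquad p=\lambda\gamma_1|\xi|\sin^2(\pi s/\delta).$$

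*Steering.* If $t$ is active and $3\delta\le s\le4\delta$, put

$$\check x=\Phi_{4\delta-s}\Big(\Phi_{-\delta}\hat x(t)+\operatorname{sat}_{\lambda\delta|\xi|}\big(O(t-\delta)-\Phi_{-\delta}\hat x(t)\big)\Big),\qquad w=\Big[\frac{4|\check x-\Phi_{3\delta}\xi|}{\lambda\delta|\xi|}\Big],$$

$$u=\operatorname{sat}_{L|y(t)|}\big(\gamma_2U(s-3\delta,\check x,w)\big),\qquad p=\gamma_2P(s-3\delta,\check x,w).$$

Here $|\check x-\Phi_{3\delta}\xi|\le2\lambda\delta|\xi|\le\kappa|\xi|/8$. By (P2) we get $|\check x-\xi|\le\kappa|\xi|/4$, so $\check x\in\Gamma$ and the formulas make sense.

This defines $k$. At all times,

$$p\ge0,\qquad |u|\le L|y(t)|,\qquad |u|+p\le C|\hat x(t)|\le C\max_{[t-6\delta,\,t-5\delta]}|y|. \tag{A2}$$

The law vanishes when $|\xi|\ge3\varrho$, so $|k|\le C\varrho$. It is homogeneous if $g=0$ and $\varrho=\infty$.

We check that $k$ is globally Lipschitz; in this check the constants may depend on $\eta$ and $h$. The vectors $\hat x(t)$ and $O(t-\delta)$ and the numerators of $E_a$ are Lipschitz functions of $Y=\mathbf y(t)$. On the active set, $|\xi|$ is comparable to $|\hat x|$ and, by (A1), $\xi$ is Lipschitz.

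Call a bounded function $\chi$ on the active set *tame* if $|\xi||\chi(Y)-\chi(\bar Y)|\le\text{const}\,|Y-\bar Y|$. Products and Lipschitz functions of tame functions are tame. So is a truncated quotient of a nonnegative Lipschitz function by $|\xi|$ or $|\hat x|$. By (A1), $s$ and $q(\xi)$ are tame. It follows in turn that $\gamma_1,\gamma_2$ are tame, that $\check x$ is Lipschitz, and that $w$ is tame.

By (P3), and because the formulas vanish at $s=\delta$ and $s=3\delta$, the law is Lipschitz on the active set. By (A2) it is also Lipschitz on the closed set obtained by adding $\{\hat x=0\}$.

If $k(Y)\ne0$, then $0<s<4\delta$, $q(\xi)>\kappa$ and $E_{30}<4\eta$. The strict monotonicity in (P2) shows that all nearby vectors are active. So $k$ vanishes on the boundary of that closed set and outside it, and is therefore globally Lipschitz. In particular, closed-loop solutions are unique and exist for all $t\ge0$. We fix one of them.

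**Step 4: The samples determine the output between them.** We show that, for given $\eta$ and all sufficiently small $h$, the following holds.

**(P5)** If $t\ge36\delta$, $a\in\{30,36\}$, $\hat x(t)\ne0$ and $E_a(t)\le4\eta$, then

$$|y(\theta)-(\Phi_{\theta-t}\hat x(t))_1|\le(E_a(t)+\eta)|\hat x(t)|\qquad\text{for }t-(a-6)\delta\le\theta\le t-5\delta.$$

Put $\rho=|\hat x(t)|$, $J=[t-a\delta,t-5\delta]$, $J_0=[t-(a-6)\delta,t-5\delta]$ and $m=\max_J|y|$. The samples $y(t-jh)$ taken in $J$ are bounded by $C\rho$. By (A2), $|u|+p\le Cm$ on $J_0$.

On $[t-6\delta,t-5\delta]$, compare $x$ with the free solution through $x(t-5\delta)$. This gives $|\mathcal O(x(t-5\delta))|\le Cm$, hence $|x(t-5\delta)|\le Cm$, and then $|x|\le Cm$ on $J_0$.

By triangularity and $|u|\le L|y|$ we have $|\dot z|\le C(|z|+|y|)$. So $|z|\le Cm$ on all of $J$. For the same reasons, $x_1,\dots,x_r$ satisfy the hypotheses of Lemma 2.1 on $J$, with $Z=Cm$ and the input $(-1)^rp$ of constant sign. Therefore $m\le C(\rho+hm)$, and $m\le C\rho$ for small $h$.

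It follows that both functions compared in (P5) have Lipschitz constant $C\rho$ on $J_0$. At the sampling times they differ by at most $E_a(t)\rho$. So (P5) holds once $Ch\le\eta$.

**Step 5: Active times form separated episodes.** Let $36\delta\le\bar t<t$ be active times with $t-\bar t\le18\delta$. The samples that define $\hat x(\bar t)$ are taken in $[t-24\delta,t-5\delta]$. By (P5) with $a=30$,

$$|\hat x(\bar t)-\Phi_{\bar t-t}\hat x(t)|\le C\eta|\hat x(t)|.$$

Write $\hat x(t)=\Phi_s\xi$ and $\hat x(\bar t)=\Phi_{\bar s}\bar\xi$. Then (A1) gives $|s-(t-\bar t)-\bar s|\le C\eta$. We now fix $\eta$ so that $C\eta\le\delta$, and then fix $h$ as in Step 4. It follows that $t-\bar t\le5\delta$.

The active times after $36\delta$ therefore fall into clusters of diameter at most $5\delta$, at mutual distance at least $18\delta$. Consider a cluster with infimum $t_0\ge54\delta$. The solution is free on $(t_0-18\delta,t_0)$. Let $X$ be its free continuation. Then

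$$\hat x(t)=X(t)\qquad\text{for }t_0-12\delta\le t\le t_0+5\delta.$$

By (P2), all times of the cluster give the same value $t_*=t-s$, and $t_0-4\delta\le t_*\le t_0$. The cluster lies in $[t_*,t_*+4\delta]$, which we call an *episode*. At its active times we have $\xi=x(t_*)\in\Sigma$ and $s=t-t_*$. Distinct episodes are at least $10\delta$ apart.

Put $I_p=\int_{t_*}^{t_*+\delta}p$, so that $0\le I_p\le\lambda\delta|\xi|/2$. Since $3\delta(|A|+1)\le1/3$, the integral equation for $x-X$ gives

$$\max_{[t_*,t_*+3\delta]}|x-X|\le\tfrac32I_p,\qquad |x(t_*+3\delta)-X(t_*+3\delta)|\ge\tfrac12I_p. \tag{A3}$$

On $[t_*,t_*+3\delta]$ we thus have $|x|\ge|\xi|/2$ and $p\le\varepsilon|x|/2$. So $x$ is an $\varepsilon$-curve there.

The solution is free on $[t_*+\delta,t_*+3\delta]$. Hence $O(t-\delta)=x(t-\delta)$ for every $t$ in the last quarter $[t_*+3\delta,t_*+4\delta]$ of the episode. By (A3) the saturation in the definition of $\check x$ is inactive. Thus $\check x=x(t_*+3\delta)$, and $w$ equals the constant

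$$w_*=\Big[\frac{4|x(t_*+3\delta)-X(t_*+3\delta)|}{\lambda\delta|\xi|}\Big].$$

We claim that

$$x(t_*+4\delta)=(1-w_*)\,\Phi_\delta\,x(t_*+3\delta). \tag{A4}$$

If $I_p=0$, then $w_*=0$, the inputs vanish by (P3), and (A4) is clear.

If $I_p>0$, then $\gamma_1>0$ at some $t\in[t_*,t_*+\delta]$. So $q_\varrho>2$ and $E_{36}(t)<\eta$. By (P5) with $a=36$, we have $|y-X_1|\le2\eta|X(t)|$ on $[t-30\delta,t-5\delta]$. Moreover $y=X_1$ on $[t-5\delta,t_*]$. For $\bar t$ in the last quarter, all samples in $E_{30}(\bar t)$ lie in these two intervals. By (P2),

$$E_{30}(\bar t)\le2\eta\,\frac{|X(t)|}{|X(\bar t)|}\le3\eta.$$

So the whole last quarter is active, with $\gamma_2=1$. The solution described in (P4) leaves the saturation of $u$ inactive, and hence solves the closed-loop equation on this quarter. Uniqueness gives (A4).

Finally, if $\gamma_1=1$ throughout $[t_*,t_*+\delta]$, then $I_p=\lambda\delta|\xi|/2$, and (A3) gives $w_*=1$.

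**Step 6: An episode with $w_*=1$ occurs.** Let $t_1\ge60\delta$ belong to no episode. After $t_1$ the solution is free outside the episodes. Every episode starts from a nonzero state. So if $x$ vanishes at $t_1$, or at the end of a later episode, it remains zero. We prove:

**(P6)** If $|x|\le\varrho$ on $[t_1,t_1+T_0]$, then $x(t)=0$ for $t\ge t_1+T_0+4\delta$.

Suppose not. Then $x(t_1)\ne0$, and by (A4) all episodes that start in $[t_1,t_1+T_0]$ have $w_*<1$. Define a curve $\tilde x$ on this interval as follows. In the last quarter of each episode, replace $x$ by its free continuation. At each time, divide by the product of the factors $1-w_*$ of the episodes completed since $t_1$.

By (A4), $\tilde x$ is continuous, and by Step 5 it is an $\varepsilon$-curve. Outside the last quarters it is a positive multiple of $x$.

By (P1) there is $t_*\in[t_1+\tau,t_1+T_0]$ with $\tilde x(t_*)\in\Sigma$ and $q(\tilde x(t_*))\ge3\kappa$. By (P2), $\tilde x$ avoids $\Sigma$ on $[t_*-\tau,t_*)$, so no episode starts there. Since $\tau\ge40\delta$, the solution is free on $[t_*-36\delta,t_*]$.

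Consequently every $t\in[t_*,t_*+\delta]$ is active, with $\xi=x(t_*)$, $E_{36}(t)=0$ and $q_\varrho\ge3$. So an episode starts at $t_*$ with $\gamma_1=1$ throughout its pulse. It has $w_*=1$, a contradiction. This proves (P6).

For part (a), take $\varrho=\infty$. Some $t_1\in[60\delta,65\delta]$ belongs to no episode. Since $69\delta\le T_0$, (P6) gives $x(t)=0$ for $t\ge2T_0$. Also $Nh=36\delta\le T_0$.

For part (b), choose $\varrho$ so that the bound $|k|\le C\varrho$ is as small as required. A solution with a small initial function satisfies $|x|\le\varrho$ on $[0,2T_0]$ by Gronwall's inequality, so it vanishes for $t\ge2T_0$ as in (a).

Suppose finally that some solution does not vanish from a finite time on. Then $\tilde x$ is defined on $[t_1,\infty)$ and tends to zero, by the choice of $\varepsilon$. Since $|x|\le C|\tilde x|$, the hypothesis of (P6) holds for a sufficiently late choice of $t_1$. This contradiction completes the proof. ◁
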